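# When do generative AI models that train on each other's outputs settle down? An exact answer for high-dimensional linear regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative models are retrained on a common pool of each other's outputs, while each developer keeps reusing a private dataset. Vu, Reeves and Wenger modeled this loop with linear regression and described its long-run behavior, assuming that its update matrix has spectral radius below one. We determine when that assumption holds for typical data. We take Gaussian private features, fixed prompts, covariances built from a fixed number of blocks, and sample sizes proportional to the dimension. The limiting spectral radius and the long-run error of $K$ models then follow from $K$ scalar equations.

Without public data, and with full-rank prompts that are not proportional across models, there is always a range of sample sizes in which the pooled real data determine the truth but every model diverges exponentially. When real and pooled synthetic features also share one covariance, and the models have equal shares of both, we obtain the phase diagram and the degree of homogenization in closed form. In that case any number of fully specialized models is worth less than two private datasets.

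## 1 Introduction

Text written by one model ends up in the training set of many others. Vu, Reeves and Wenger (2026) proposed a workflow for studying this: $K$ entities repeatedly refit their models on private data, public data, and the outputs of all $K$ models. They found that the interaction spreads private knowledge and makes the models more alike.

Their long-run analysis rests on the hypothesis that a matrix $\mathbf Q$ has spectral radius $\rho(\mathbf Q)<1$. They verify it when each model's prompts reproduce the empirical Gram matrix of real data it was trained on. Prompts that come from users have no reason to do so. This leaves open whether a typical ecosystem settles down, how much it learns, and how much diversity it gives up.

The first answer can be negative in a very plain situation. Give two models $0.7d$ independent standard Gaussian examples each, in dimension $d$, and no public data. Let each answer prompts about half of the coordinates. The models are correctly specified, and each trainer sees the same feature covariance in its real and synthetic data. Pooling the real data would give bounded error. Yet for large $d$ both models diverge exponentially with high probability, for any fixed positive weight on synthetic data.

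**Contributions.** We work with linear regression under the Gaussian, proportional-limit assumptions of Section 3. Specifically, we

- Determine the limit of $\rho(\mathbf Q)$ and the long-run error, allowing different private covariances, sample sizes and prompts, as well as public data (Theorems 1 and 2).
- Prove a dichotomy for full-rank prompts and no public data. The ecosystem is stable at all sample sizes that identify the truth only if all models answer the same mix of prompts (Theorem 3).
- Solve the case with equal shares, no covariate shift and no public data in closed form. With an accumulated pool, each model behaves like least squares on $K_{\rm eff}$ private datasets, and diverges when those would be too few to identify the truth (Theorem 4).

## 2 Related Work

**Model collapse and its mitigation.** A model trained only on its own outputs degrades (Shumailov et al., 2024). Retaining or accumulating real data can prevent this (Bertrand et al., 2024; Gerstgrasser et al., 2024; Dey & Donoho, 2024; Kazdan et al., 2025). Dohmatob et al. (2024; 2025) derive high-dimensional error formulas for regression on synthetic data, without feedback among several models.

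**Interacting models.** Our workflow is that of Vu et al. (2026). Wu, Zhou and Su (2026) show, under their regularity assumptions, that collapse is decided by whether models are connected to stable data sources. Wei, Zhang and Zhang (2026) give sufficient conditions for local stability, and bounds on diversity, for population-level dynamics on a network. In our setting every model has direct access to real data, and in Theorem 4 the population-level dynamics are always stable. The transition we find is therefore not determined by the graph or by the population limit. Afonin & Karimireddy (2022) show that repeated mutual distillation can lose information. Divergence from combining regression with self-generated targets is known in reinforcement learning (Tsitsiklis & Van Roy, 1997), and random-matrix stability thresholds go back to May (1972).

**Random matrices.** Our fixed-point system is a matrix Dyson equation (Haagerup & Thorbjørnsen, 2005; Alt et al., 2019). Limiting eigenvalue distributions and least singular value bounds for non-Hermitian polynomials in Ginibre or GUE matrices are established by Cook et al. (2022), Han (2026) and Collins et al. (2026). Our $\mathbf Q$ is a rational function of real rectangular matrices with deterministic coefficients, so we give a direct proof. It combines Gaussian conditioning (Bolthausen, 2014; Bayati & Montanari, 2011) with the factorization into creation and annihilation parts used for free operators (Lehner, 1999).

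## 3 Formalizing A Typical Ecosystem

**Training workflow.** There are $K\ge2$ entities and a true parameter $\theta\in\mathbb R^d$. Real labels follow $y\mid x\sim\mathsf N(x^\top\theta,\sigma^2)$ with $\sigma>0$. Entity $k$ holds private data $(\tilde X_k,\tilde y_k)$, and all entities hold public data $(X_*,y_*)$. Initial estimates are minimum-norm weighted least squares fits to the real data. Fix $0<\alpha<1$ and $0<\beta\le1$, and write $\bar\alpha=1-\alpha$, $\bar\beta=1-\beta$. At generation $t\ge1$:

1. Entity $j$ labels its prompts $X_{tj}$, drawing $y_{tj}\sim\mathsf N(X_{tj}\hat\theta_{t-1,j},\sigma^2I)$.
2. Entity $k$ takes $\hat\theta_{tk}$ to be the minimizer over $\vartheta$ of
$$\bar\alpha\beta\|\tilde y_k-\tilde X_k\vartheta\|^2+\bar\alpha\bar\beta\|y_*-X_*\vartheta\|^2+\frac\alpha K\sum_j\|y_{tj}-X_{tj}\vartheta\|^2 .$$

We call this the *latest pool*. With an *accumulated pool*, the last term is averaged over generations $1,\dots,t$. In both versions the real data keep a fixed weight forever.

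**Typical data.** All results assume the following.

- **(A1)** The coordinates form $m$ topics of size $d/m$. The matrices $\Sigma_k,S_k,S_*$ below are fixed $m\times m$ matrices tensored with $I_{d/m}$. They need not commute. We let $d\to\infty$ with everything else fixed.
- **(A2)** The $\tilde X_k$ are independent. Each has $n_k=p_kd+O(1)$ independent rows $\mathsf N(0,\Sigma_k)$, with $p_k>0$ and $\Sigma_k\succ0$.
- **(A3)** Public features and prompts are deterministic, with $X_*^\top X_*=dS_*$ and $X_{tk}^\top X_{tk}=dS_k$. The average $\bar S=\frac1K\sum_kS_k$ is positive definite.

Model $k$ is evaluated on its own domain:
$$\mathrm{MSE}_{tk}=\mathbb E\big[\|\Sigma_k^{1/2}(\hat\theta_{tk}-\theta)\|^2\mid\text{features}\big].$$
We first let $t\to\infty$ for a given draw of the features, and then let $d\to\infty$.

## 4 Theory

**Notation.** Write $\tau(\cdot)=\operatorname{tr}(\cdot)/d$. Put
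$$a=\frac{\alpha}{\bar\alpha\beta},\quad a_*=\frac{\bar\beta}{\beta},\quad F_k=\frac aKS_k,\quad H=a_*S_*+a\bar S,\quad H_k=H+\frac1d\tilde X_k^\top\tilde X_k .$$
The update matrix $\mathbf Q$ of Vu et al. has blocks $\mathbf Q_{kj}=H_k^{-1}F_j$. Define block matrices
$$A=\operatorname{diag}\big(\Sigma_k^{-1/2}H\Sigma_k^{-1/2}\big),\qquad B_{kj}=\Sigma_k^{-1/2}F_j\Sigma_j^{-1/2},$$
and let $J$ be the $Kd\times d$ matrix that stacks the $\Sigma_k^{-1/2}$.

**The spectral radius.** For $w\in\mathbb C$, consider the following $K$ equations in $\xi\in\mathbb C^K$:
$$\xi_k\big(1+\tau(R_{kk})\big)=p_k,\qquad R=\big(A-wB+\operatorname{diag}(\xi_kI)\big)^{-1}.\tag{1}$$
Associate with each solution the nonnegative $K\times K$ matrix
$$\Lambda_{kj}=\frac{|\xi_j|^2}{p_j}\,\tau(R_{kj}R_{kj}^*).$$
Call $w$ *regular* if (1) has a solution with $\rho(\Lambda)<1$. By (A1), this does not depend on $d$. Let $r_*$ be the infimum of $|w|$ over irregular $w$, and let $r_+$ be the infimum over irregular $w>0$. Set $\rho_\infty=1/r_*$.

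> **Theorem 1.** Assume (A1)–(A3). The regular set is open and contains $0$. At each regular point the solution with $\rho(\Lambda)<1$ is unique. Moreover,
> $$\rho(\mathbf Q)\to\rho_\infty\quad\text{in probability.}$$
> If $w_*$ is the first irregular point on a ray from the origin, then the distance from $1/w_*$ to the spectrum of $\mathbf Q$ tends to zero in probability.

The entry $\Lambda_{kj}$ measures how much error of model $j$, scattered in random directions by its finite private sample, reaches model $k$.

**Long-run error.** For regular $w$, let $V(w,S)\in\mathbb R^K$ have entries $\tau\big((RJSJ^\top R^*)_{kk}\big)$.

> **Theorem 2.** Assume (A1)–(A3).
>
> (a) Suppose $\rho_\infty<1$. With probability tending to one, $(\mathrm{MSE}_{tk})_k$ has a limit as $t\to\infty$. With the latest pool, this limit converges in probability to
> $$\sigma^2(I-\Lambda(1))^{-1}\big(\Lambda(1)\mathbf 1+a_*^2V(1,S_*)\big)+\frac{\sigma^2a^2}{2\pi K}\int_0^{2\pi}(I-\Lambda(e^{i\phi}))^{-1}V(e^{i\phi},\bar S)\,d\phi .$$
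> With the accumulated pool, the integral is absent.
>
> (b) Suppose $\rho_\infty>1$ and use the latest pool. With probability tending to one, $\mathrm{MSE}_{tk}^{1/t}\to\rho(\mathbf Q)^2>1$ for every $k$. The disagreement $\sum_{k,l}\mathbb E[\|\hat\theta_{tk}-\hat\theta_{tl}\|^2\mid\text{features}]$ grows at the same exponential rate.
>
> (c) Suppose $r_+<1$ and use the accumulated pool. For each $\gamma<2(1/r_+-1)$, with probability tending to one, $\mathrm{MSE}_{tk}/t^\gamma\to\infty$ for every $k$.

So an unstable ecosystem also fails to homogenize. The next result shows that instability needs no special alignment of the covariances.

> **Theorem 3.** Assume (A1)–(A3), $\beta=1$, and $S_k\succ0$ for all $k$. Fix $\alpha$, the $\Sigma_k$, and shares $\pi_k>0$ summing to one. Let $p_k=\bar p\,\pi_k$.
>
> (a) If the $S_k$ are scalar multiples of one another, then $\rho(\mathbf Q)<1$ almost surely whenever $\sum_kn_k\ge d$.
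>
> (b) Otherwise, there is $\epsilon>0$ such that $r_+<1$ whenever $|\bar p-1|<\epsilon$. Every model then diverges with either pool, in the sense of Theorem 2(b) and (c).

For $1<\bar p<1+\epsilon$, least squares on the pooled private data has bounded error. Part (b) includes the case $S_k=\Sigma_k$ with non-proportional $\Sigma_k$, in which each model is prompted on its own domain. Thus the stability lemma of Vu et al. fails if the private Gram matrices are replaced by their expectations.

**A closed-form solution.** Call the ecosystem *matched* if $\beta=1$ and, for some $N>0$ and all $k$,
$$\Sigma_k=\Sigma,\qquad p_k=p>1/K,\qquad\bar S=N\Sigma,\qquad\tau(\Sigma^{-1}S_k)=N .$$
The synthetic pool then has the same feature covariance as every private dataset, and each model supplies an equal share of it. Define
$$E_k=\frac{\Sigma^{-1/2}S_k\Sigma^{-1/2}}{KN},\qquad s=\sum_k\tau(E_k^2),\qquad\kappa=\frac{Ks-1}{K-1}\in[0,1],\qquad g=\frac{\alpha N}{1-\alpha}.$$
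We call $\kappa$ the *specialization*. It is $0$ when all models answer the same mix of prompts, and $1$ when they cover complementary orthogonal subspaces. For $0<b<1$, put
$$x(b)=K\Big(\frac p{1-b}-\frac gb-1\Big),\qquad\lambda(b)=\frac{(1-b)^2}{p}\Big(1+\frac{2x(b)}K+s\,x(b)^2\Big).$$

> **Theorem 4.** Assume (A1)–(A3) and that the ecosystem is matched. There is a unique $b_*\in(0,1)$ with $x(b_*)>0$ and $\lambda(b_*)=1$, and
> $$\rho_\infty=\frac1{r_+}=b_*\Big(1+\frac1{x(b_*)}\Big).$$
> Let $b\in(0,1)$ be the unique solution of $p-\frac1K=(1-b)\big(\frac gb+1-\frac1K\big)$, and define
> $$\frac1{K_{\rm eff}}=\frac1K+\Big(1-\frac1K\Big)\big((1-b)^2+\kappa b^2\big).$$
> Then $\rho_\infty<1$ if $pK_{\rm eff}>1$, and $\rho_\infty>1$ if $pK_{\rm eff}<1$.
>
> In the stable case with the accumulated pool, each model's long-run error converges in probability to
> $$\frac{\sigma^2}{pK_{\rm eff}-1},$$
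> and the correlation between two models' errors, in the $\Sigma$ inner product, converges to
> $$\mathrm{corr}=1-K_{\rm eff}(1-b)^2 .$$
> The latest pool adds $\sigma^2\mathcal I/(KN)$ to the error, where $\mathcal I>0$ depends only on $(K,p,g,\kappa)$.

Least squares on $K'$ pooled private datasets has limiting error $\sigma^2/(pK'-1)$. The ecosystem therefore acts as if it had pooled $K_{\rm eff}$ of them. The number $b$ is the effective weight that a model puts on the pool, and it increases with $\alpha$.

> **Corollary 1.** In the setting of Theorem 4, let
> $$p_-=\frac{1+K\kappa}{K(1+\kappa)},\qquad p_+=\frac{1+(K-1)\kappa}{K}.$$
>
> (a) If $p\le p_-$, then $\rho_\infty>1$ for every $\alpha$. If $p\ge p_+$, then $\rho_\infty<1$ for every $\alpha$. In between, there is $\alpha_c\in(0,1)$ such that $\rho_\infty<1$ for $\alpha<\alpha_c$ and $\rho_\infty>1$ for $\alpha>\alpha_c$.
>
> (b) We have $K_{\rm eff}\le K(1+\kappa)/(1+K\kappa)$. If $\kappa>0$ and $p>p_-$, equality holds for the value of $\alpha$ that gives $b=1/(1+\kappa)$.
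>
> (c) In the stable case with the accumulated pool,
> $$K_{\rm eff}=\frac{1+(K-1)\,\mathrm{corr}}{1+(K-1)\kappa b^2}.$$

For full specialists, (a) and (b) give $p_-=(K+1)/(2K)$ and $K_{\rm eff}\le2K/(K+1)<2$. However many specialists take part, they diverge if each has fewer than $d/2$ examples.

Part (c) relates the two effects observed by Vu et al. Gaining the benefit of $K_{\rm eff}$ datasets requires a correlation of at least $(K_{\rm eff}-1)/(K-1)$. Any specialization makes the required correlation strictly larger.

## 5 Numerical Evaluation

We evaluate Theorem 4 for two full specialists, with $N=1$, $\alpha=1/2$ and $\sigma=1$. These are values of the formulas, not simulations.

| $n/d$ | $\rho_\infty$ | Error, accumulated pool | Error, pooled real data | corr |
|---|---|---|---|---|
| 0.6 | 1.028 | diverges | 5.00 | – |
| 0.8 | 1.007 | diverges | 1.67 | – |
| 1.0 | 0.971 | 4.10 | 1.00 | 0.91 |
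| 2.0 | 0.737 | 0.60 | 0.33 | 0.60 |

Here $p_-=3/4$ and $p_+=1$. At $n/d=0.8$, lowering $\alpha$ below $\alpha_c\approx0.30$ restores stability. At $n/d=0.6$, no positive $\alpha$ does.

## 6 Discussion

**Limitations.** We treat least squares with Gaussian private features, prompt Gram matrices that do not change over time, and a fixed weight on real data. We do not decide the behavior at $\rho_\infty=1$. The window in Theorem 3 is quantified only for matched ecosystems. We have run no experiments on language models.

**Broader Impacts.** In a matched ecosystem, the feature covariance of the pool is the same for every $\kappa$. A developer who checks only for covariate shift cannot tell a safe pool from an unsafe one. Stability depends on which model answered which prompts.

**Conclusions and Future Work.** For typical high-dimensional data, we have determined when this model of interactive training settles down and what error it reaches. Natural next steps are non-Gaussian features, nonlinear models, and prompts that change in response to the models.

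## References

- Afonin, A. and Karimireddy, S. P. Towards model agnostic federated learning using knowledge distillation. *ICLR*, 2022.
- Alt, J., Erdős, L., Krüger, T. and Nemish, Y. Location of the spectrum of Kronecker random matrices. *Ann. Inst. H. Poincaré Probab. Statist.*, 2019.
- Bayati, M. and Montanari, A. The dynamics of message passing on dense graphs, with applications to compressed sensing. *IEEE Trans. Inf. Theory*, 2011.
- Bertrand, Q. et al. On the stability of iterative retraining of generative models on their own data. *ICLR*, 2024.
- Bochnak, J., Coste, M. and Roy, M.-F. *Real Algebraic Geometry*. Springer, 1998.
- Bolthausen, E. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Comm. Math. Phys.*, 2014.
- Collins, B., Kitagawa, Y., Miyagawa, A., Yuan, W. and Zhong, P. Brown measures and spectral convergence for arbitrary GUE polynomials. arXiv:2611.12785, 2026.
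- Cook, N., Guionnet, A. and Husson, J. Spectrum and pseudospectrum for quadratic polynomials in Ginibre matrices. *Ann. Inst. H. Poincaré Probab. Statist.*, 2022.
- Dey, A. and Donoho, D. Universality of the $\pi^2/6$ pathway in avoiding model collapse. arXiv:2410.22812, 2024.
- Dohmatob, E., Feng, Y. and Kempe, J. Model collapse demystified: The case of regression. *NeurIPS*, 2024.
- Dohmatob, E., Feng, Y., Subramonian, A. and Kempe, J. Strong model collapse. *ICLR*, 2025.
- Gerstgrasser, M. et al. Is model collapse inevitable? *COLM*, 2024.
- Haagerup, U. and Thorbjørnsen, S. A new application of random matrices: $\mathrm{Ext}(C^*_{\rm red}(F_2))$ is not a group. *Ann. of Math.*, 2005.
- Han, Y. Brown measure convergence for the spectrum of polynomials in Ginibre matrices. arXiv:2606.01664, 2026.
- Kazdan, J. et al. Collapse or thrive? *ICML*, 2025.
- Lehner, F. Computing norms of free operators with matrix coefficients. *Amer. J. Math.*, 1999.
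- May, R. M. Will a large complex system be stable? *Nature*, 1972.
- Shumailov, I. et al. AI models collapse when trained on recursively generated data. *Nature*, 2024.
- Tsitsiklis, J. and Van Roy, B. An analysis of temporal-difference learning with function approximation. *IEEE Trans. Automat. Control*, 1997.
- Vu, H. A., Reeves, G. and Wenger, E. What happens when generative AI models train recursively on each others' outputs? *ICLR*, 2026. arXiv:2505.21677.
- Wei, X., Zhang, Y. and Zhang, X. Stability and diversity of networked self-consuming generative ecosystems. arXiv:2610.09409, 2026.
- Wu, Y., Zhou, K. and Su, W. When does model collapse occur in structured interactive learning? arXiv:2605.20151, 2026.

# Appendix

## A Counterarguments

**Is the divergence just a mismatch between distributions?** Not in a matched ecosystem. Replacing $\tilde X_k^\top\tilde X_k/d$ by its limiting mean $p\Sigma$ gives spectral radius $g/(g+p)<1$ for every $\kappa$. The divergence comes from the sampling fluctuations of private datasets that are reused.

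**Would public data remove it?** Enough of it can. Add $S_*=N_*\Sigma$ to a matched ecosystem, with $\beta<1$. Then $\mathbf Q$ is $aN/(aN+a_*N_*)$ times the matrix of Theorem 4 with $g=aN+a_*N_*$, which gives the exact threshold. Theorem 1 also covers public data that miss some topics.

**Does this contradict results on accumulating data?** No. Those results concern a single model, and usually weight all samples equally. Our accumulated pool has several authors, and the real data keep a fixed weight.

## B Proofs for results in Section 4

Constants $C,c>0$ do not depend on $d$ unless we say otherwise. "With overwhelming probability" (w.o.p.) means with probability $1-O(d^{-D})$ for every $D$. Matrix norms are operator norms.

**Linear dynamical system.** Let $Z_k=\tilde X_k\Sigma_k^{-1/2}/\sqrt d$, which has independent $\mathsf N(0,1/d)$ entries, and let $Z=\operatorname{diag}(Z_k)$. Then $\|Z\|\le C$ w.o.p. Put $e_{tk}=\Sigma_k^{1/2}(\hat\theta_{tk}-\theta)$. With the latest pool, the normal equations read
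$$(A+Z^\top Z)e_t=Be_{t-1}+Z^\top\varepsilon+J(\zeta_*+\zeta_t).\tag{2}$$
The noise vectors are independent, with
$$\varepsilon\sim\mathsf N(0,\sigma^2I/d),\qquad\zeta_*\sim\mathsf N(0,\sigma^2a_*^2S_*/d),\qquad\zeta_t\sim\mathsf N\big(0,\sigma^2a^2\bar S/(Kd)\big).$$
The matrix $\mathbf Q$ is similar to $(A+Z^\top Z)^{-1}B$. So for $w\ne0$, the number $1/w$ is an eigenvalue of $\mathbf Q$ exactly when
$$L(w)=A-wB+Z^\top Z$$
is singular.

**Linearization.** Define
$$\mathcal M(w)=\mathcal M_0(w)+\mathbf Z,\qquad\mathcal M_0(w)=\begin{bmatrix}A-wB&0\\0&-I\end{bmatrix},\qquad\mathbf Z=\begin{bmatrix}0&Z^\top\\Z&0\end{bmatrix}.$$
Its Schur complement is $L(w)$, and the first component of $\mathcal M^{-1}(f_1,f_2)$ is $L^{-1}(f_1+Z^\top f_2)$.

The space has $K$ *parameter blocks* of size $d$ and $K$ *sample blocks* of sizes $n_k$. The $k$th blocks of the two kinds are *partners*. A matrix is *block-scalar* if it is block diagonal with a multiple of the identity in each block. For any matrix $U$, let $\eta(U)$ be the block-scalar matrix whose value

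- on parameter block $k$ is $p_k$ times the average diagonal entry of $U$ on sample block $k$;
- on sample block $k$ is $\tau(U_{kk})$, where $U_{kk}$ is the $k$th diagonal parameter block.

Set $G=\operatorname{diag}\big(R,-\operatorname{diag}((\xi_k/p_k)I)\big)$. Then (1) is equivalent to
$$\mathcal M_0=G^{-1}+\eta(G).\tag{3}$$

Let $\Gamma_{kj}=\tau(R_{kj}R_{kj}^*)$ and $D=\operatorname{diag}(|\xi_k|^2/p_k)$, so that $\Lambda=\Gamma D$. On block-scalar matrices, the maps $\Phi(W)=\eta(G^*WG)$ and $\Phi'(W)=\eta(GWG^*)$ act as the nonnegative matrices
$$\begin{bmatrix}0&D\\\Gamma^\top&0\end{bmatrix}\quad\text{and}\quad\begin{bmatrix}0&D\\\Gamma&0\end{bmatrix}.$$
Both have spectral radius $\rho(\Lambda)^{1/2}$. Hence $\rho(\Lambda)<1$ if and only if there is a block-scalar $W$ with
$$W\succeq I,\qquad W-\Phi(W)=I,\tag{4}$$
in which case $W=\sum_{j\ge0}\Phi^j(I)$. The same holds for $\Phi'$.

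### B.1 Preliminary results

The first lemma describes $\mathbf Z$ on the subspace explored by a short computation.

**Lemma 1.** *Consider a randomized procedure that multiplies $\mathbf Z$ by at most $\log^5d$ complex vectors, each chosen using the earlier answers. On an extended probability space there are*

- *a real orthogonal projection $\Pi$ that commutes with block-scalar matrices and fixes all these vectors, and*
- *a real matrix $\mathcal C=\mathcal C\Pi$,*

*such that, for each deterministic matrix $U$ and vector $y$, w.o.p.*
$$\|(\mathbf Z-\mathcal C-\mathcal C^\top)\Pi\|\le d^{-1/3},\qquad\|\mathcal C^\top U\mathcal C-\eta(U)\Pi\|\le d^{-1/3}\|U\|,\qquad\|\mathcal C^\top y\|\le d^{-1/3}\|y\|.$$

*Proof.* Split each vector into real and imaginary parts, and then into its $2K$ blocks. Apply Gram–Schmidt, substituting an arbitrary new direction in the same block whenever a piece is already spanned. This gives $O(\log^5d)$ orthonormal real queries $q_i$. Each lies in a predetermined block and depends only on the random seed and the earlier answers. Let $\Pi_i$ project onto the first $i$ queries, and let $\Pi$ project onto all of them.

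Given the past, $(I-\Pi_{i-1})\mathbf Z(I-\Pi_{i-1})$ has the law it would have if $\mathbf Z$ were an independent copy. This is the usual Gaussian conditioning: the earlier answers are linear measurements orthogonal to this part of $\mathbf Z$. Let $\tilde g_i$ be an independent $\mathsf N(0,I/d)$ vector in the partner block of $q_i$, and put
$$g_i=(I-\Pi_{i-1})\mathbf Zq_i+\Pi_{i-1}\tilde g_i .$$
Given the past, $g_i$ is $\mathsf N(0,I/d)$ in that block. So the $g_i$ are independent. Set $\mathcal C=\sum_ig_iq_i^\top$.

By construction, $(I-\Pi)(\mathbf Z-\mathcal C-\mathcal C^\top)q_i=0$. For $j>i$ we have $q_j^\top\mathbf Zq_i=q_j^\top g_i$, and therefore
$$q_j^\top(\mathbf Z-\mathcal C-\mathcal C^\top)q_i=-g_j^\top q_i .$$
Given the past, this is Gaussian with variance at most $1/d$. The entries with $j=i$ vanish, and the matrix is symmetric. This proves the first bound.

The entries of $\mathcal C^\top U\mathcal C$ in the basis $(q_i)$ are $g_j^\top Ug_i$. By the Hanson–Wright inequality, they are w.o.p. within $\|U\|\log^2d/\sqrt d$ of those of $\eta(U)\Pi$. Finally, each $g_i^\top y$ is w.o.p. at most $\|y\|\log d/\sqrt d$ in modulus. There are only $O(\log^5d)$ indices, so the other two bounds follow. ∎

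**Lemma 2.** *Let $(w,\xi)$ solve (1) with $\rho(\Lambda)<1$. Then $\|\mathcal M(w)^{-1}\|\le C$ w.o.p. For deterministic $f,y,U$ of norm at most one, the vector $v=\mathcal M(w)^{-1}f$ satisfies, w.o.p.,*
$$y^*v=y^*Gf+O(d^{-1/3}),\tag{5}$$
$$v^*Uv=(Gf)^*U(Gf)+v^*\eta(G^*UG)v+O(d^{-1/3}).\tag{6}$$
*The bounds are uniform over compact sets of such pairs $(w,\xi)$.*

*Proof.* Take any procedure as in Lemma 1. With $W$ from (4), w.o.p.
$$(G\mathcal C)^*W(G\mathcal C)=(W-I)\Pi+O(d^{-1/3})\preceq W-\tfrac12I .$$
So $G\mathcal C$ is a strict contraction in the norm defined by $W$, and $\|(I+G\mathcal C)^{-1}\|\le C$. The same argument with $\Phi'$ bounds the inverse of $I+G^*\mathcal C$, and hence that of its adjoint $I+\mathcal C^\top G$. Expanding the product and using (3) and Lemma 1 gives
$$\mathcal M\Pi=(I+\mathcal C^\top G)\,G^{-1}(I+G\mathcal C)\,\Pi+O(d^{-1/3}).\tag{7}$$
Thus w.o.p. $\|\mathcal Mu\|\ge c_0\|u\|$ for all $u$ fixed by $\Pi$. The constant $c_0>0$ does not depend on the procedure.

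Now choose the following procedure. Let $C_0$ bound $\|\mathcal M\|$ w.o.p. Apply $I-C_0^{-2}\mathcal M^*\mathcal M$ to a standard Gaussian vector $\lceil\log^4d\rceil$ times, and query the result $u$. W.o.p. the starting vector has norm at most $d$, and has a component of size at least $e^{-\log^2d}$ along a bottom right singular vector of $\mathcal M$.

Suppose the smallest singular value is below $c_0/4$. Then the part of $u$ belonging to singular values above $c_0/2$ has norm $o(\|u\|)$. So $\|\mathcal Mu\|<c_0\|u\|$, a contradiction. Hence $\|\mathcal M^{-1}\|\le4/c_0$ w.o.p.

Next, choose the procedure that computes and queries
$$\tilde v=C_0^{-2}\sum_{0\le j\le\log^4d}(I-C_0^{-2}\mathcal M^*\mathcal M)^j\mathcal M^*f .$$
W.o.p. $\|\tilde v-v\|\le1/d$. By Lemma 1, $f=(I+\mathcal C^\top G)f+O(d^{-1/3})$. Applying (7) to $\tilde v$ therefore gives
$$\tilde v=Gf-G\mathcal C\tilde v+O(d^{-1/3}).$$
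Substitute this into $y^*\tilde v$ and $\tilde v^*U\tilde v$. The terms linear in $\mathcal C$ are small by the third bound of Lemma 1, and the quadratic term is given by the second bound. ∎

**Lemma 3.** *The regular set is open and contains $0$. On it, the solution with $\rho(\Lambda)<1$ is unique and analytic in $w$. At $w=0$ it is positive.*

*Proof.* Equation (5) determines $G$, which gives uniqueness.

At $w=0$, equation (1) reads $\xi_k+\tau(\xi_k(A_{kk}+\xi_k)^{-1})=p_k$, which has a positive root. The matrix $\Lambda$ is then diagonal, with $\Lambda_{kk}\le(p_k-\xi_k)/p_k<1$.

For openness, write (1) as $p_k/\xi_k-1-\tau(R_{kk})=0$. Its Jacobian in $\xi$ is singular only if the matrix with entries $(\xi_k^2/p_k)\tau(R_{kj}R_{jk})$ has eigenvalue $1$. These entries are at most $\sqrt{(D\Gamma)_{kj}(D\Gamma^\top)_{kj}}$ in modulus. Since $\rho(\Lambda)<1$, there are positive vectors with $D\Gamma u<u$ and $D\Gamma^\top u'<u'$. By Cauchy–Schwarz, the vector $(\sqrt{u_ku'_k})_k$ shows that the dominating matrix has spectral radius below one. The implicit function theorem applies. ∎

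The next bound holds at irregular points too.

**Lemma 4.** *Uniformly over compact sets of $w$ on which $A-wB$ is invertible, $\mathbb E\log^+\|\mathcal M(w)^{-1}\|\le C\log d$.*

*Proof.* The determinant of $L$ is a polynomial in $Z$ that is nonzero at $Z=0$. So $L$ is almost surely invertible.

View a row $z$ of $Z_k$ as a vector in parameter block $k$, and let $u$ be a coordinate vector in that block. Put $c_u=u^\top L^{-1}z$ and $c_u'=z^\top L^{-1}u$. Replacing $z$ by $z+tu$ multiplies $\det L$ by
$$1+(c_u+c_u')\,t+\big(u^\top L^{-1}u\,(1-z^\top L^{-1}z)+c_uc_u'\big)t^2 .$$

As a function of a single entry of $Z$, the determinant has at most two roots, and these depend only on the other entries. Let $M\ge d$. Outside an event of probability $Cd^3/M$, we have $\|Z\|\le M$, and every entry is at distance at least $1/M$ from its roots. The coefficients of $t$ and $t^2$ above are then at most $2M$ and $M^2$ in modulus, for every $z$ and $u$.

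Since $2z^\top L^{-1}z=\sum_u(u^\top z)(c_u+c_u')$, we get $|z^\top L^{-1}z|\le M^3$. Hence $|c_uc_u'|\le M^2+2M^3\|L^{-1}\|$, and
$$|c_u|\le|c_u+c_u'|+|c_uc_u'|^{1/2}\le CM^2\big(1+\|L^{-1}\|^{1/2}\big).$$
This bounds block $k$ of $e=L^{-1}z$.

All blocks of $e$ satisfy $(A_{jj}+Z_j^\top Z_j)e_j=\Sigma_j^{-1/2}\mu+\delta_{jk}z$, with the same vector $\mu=w\sum_iF_i\Sigma_i^{-1/2}e_i$. The $k$th equation bounds $\mu$, and the other equations then bound the remaining blocks. So $\|L^{-1}Z^\top\|\le M^C(1+\|L^{-1}\|^{1/2})$.

Finally, $L^{-1}(A-wB)=I-L^{-1}Z^\top Z$ gives $\|L^{-1}\|\le M^C(1+\|L^{-1}\|^{1/2})$. After enlarging $C$, both $\|L^{-1}\|$ and $\|\mathcal M^{-1}\|$ are at most $M^C$. Integrating this tail bound over $M$ proves the lemma. ∎

### B.2 Proof of Theorem 1

The claims about the regular set are Lemma 3.

**No eigenvalues beyond $\rho_\infty$.** Let $r<r_*$. The matrix $\mathcal M(w)$ is Lipschitz in $w$. Lemma 2 on a finite net therefore shows that w.o.p. $\|\mathcal M(w)^{-1}\|\le C$ for all $|w|\le r$. Hence $\rho(\mathbf Q)<1/r$.

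If $r_*<\infty$, there is an irregular point of modulus $r_*$, because the irregular set is closed. So it remains to prove the last assertion. Let $w_*$ be irregular, with $tw_*$ regular for $0\le t<1$.

**The limiting resolvent blows up.** Choose one coordinate vector $f_i$ in each topic of each parameter block, and one in each sample block. With $G$ and $W$ evaluated at $tw_*$, define
$$F_d(t)=\sum_i\big[\mathcal M(t\bar w_*)^{-1}f_i\big]^\top\mathcal M(tw_*)^{-1}f_i,\qquad F(t)=\sum_i(Gf_i)^*W(Gf_i).$$
For real $t$ we have $F_d(t)=\sum_i\|\mathcal M(tw_*)^{-1}f_i\|^2$. Apply (6) with $U=W$, use (4), and take a net of mesh $1/d$. This gives, w.o.p.,
$$F_d(t)=F(t)+O(d^{-1/3})\quad\text{uniformly on each compact subinterval of }[0,1).\tag{8}$$

We claim that $F(t)\to\infty$ as $t\uparrow1$. By (A1), we may regard $G$ and $W$ as matrices of fixed size $Km+K$, and then $F=\operatorname{tr}(G^*WG)$. Suppose $F$ stayed bounded along a sequence. Then $G$ would be bounded because $W\succeq I$. Next $G^{-1}$ would be bounded by (3), and therefore $W$ would be bounded too. A limit point would satisfy (3) and (4) at $w_*$, making $w_*$ regular. This proves the claim.

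Conditions (3) and (4) are semialgebraic. By the Tarski–Seidenberg theorem, $F$ is a semialgebraic function on $(0,1)$. Every such function satisfies $P(t,F(t))=0$ for some nonzero real polynomial $P$ (Bochnak et al., 1998, Chapter 2). Dividing by a power of $t-1$, we may assume $P(1,\cdot)\not\equiv0$.

Choose $Y$ larger than every real root of $P(1,\cdot)$. There are $c,\delta_0>0$ such that
$$|P(1,y)|\ge c\ \text{ for }y\ge Y,\qquad|P(t,Y)|\ge c\ \text{ and }\ F(t)>Y+1\ \text{ for }1-\delta_0\le t<1.\tag{9}$$

**The blow-up forces an eigenvalue.** Take $0<\epsilon<1/2$ such that $A-tw_*B$ is invertible on the circle $|t-1|=\epsilon$. This excludes only finitely many $\epsilon$. Let $\mathcal E$ be the event that $\mathcal M(tw_*)$ is invertible for all $|t-1|\le\epsilon$. We must show that $\mathbb P(\mathcal E)\to0$.

On $\mathcal E$, complex conjugation shows that $\mathcal M(t\bar w_*)$ is also invertible on this disc. So $\varphi(t)=P(t,F_d(t))$ is analytic there.

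Fix $\gamma>0$. By Lemma 4 and Markov's inequality, outside an event of probability $\gamma$, the average of $\log^+|\varphi|$ over the circle is at most $(C/\gamma)\log d$. On $\mathcal E$, the Poisson inequality then gives
$$\log|\varphi|\le C_1\log d\quad\text{on }|t-1|\le\epsilon/2,\qquad C_1=3C/\gamma .$$

Let $C_2=\sqrt2(C_1+1)(4/\epsilon)^{1/4}$. Choose $0<\delta\le\min(\delta_0,\epsilon/4)$ with $C_2\delta^{1/4}\le1/8$, and put $t_0=1-\delta$. By (8), w.o.p. $|\varphi|\le d^{-1/4}$ on the slit $[1-\epsilon/2,t_0]$.

The function $\operatorname{Re}(t-t_0)^{1/4}$ is harmonic off $(-\infty,t_0]$, continuous, and at least $|t-t_0|^{1/4}/\sqrt2$. Consequently
$$\log|\varphi(t)|\le\Big(-\tfrac14+C_2\operatorname{Re}(t-t_0)^{1/4}\Big)\log d$$
holds on the slit and on the circle $|t-1|=\epsilon/2$. By the maximum principle it holds inside. In particular, $|\varphi|\le d^{-1/8}$ on $[t_0,1]$.

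For large $d$, (9) now gives $F_d(1)<Y$, while (8) and (9) give $F_d(t_0)>Y$. So $F_d(t)=Y$ for some $t\in(t_0,1)$. At that point $|\varphi(t)|\ge c$ by (9), a contradiction. Thus $\limsup\mathbb P(\mathcal E)\le\gamma$, and $\gamma$ was arbitrary. ∎

### B.3 Proof of Theorem 2

Put $T=\sum_kF_kH_k^{-1}$, which has the same nonzero eigenvalues as $\mathbf Q$. The normal equations have the form
$$\hat\theta_{tk}-\theta=H_k^{-1}\big(\mu_t+\Sigma_k^{1/2}Z_k^\top\varepsilon_k\big),$$
where $\mu_t$ is the contribution of the pool and the public data. For $t\ge2$,
$$\mu_t=T\mu_{t-1}+\nu+\zeta_t\quad\text{(latest)},\qquad\mu_t=\Big(I+\frac{T-I}t\Big)\mu_{t-1}+\frac{\nu+\zeta_t}t\quad\text{(accumulated)}.$$
Here $\nu$ depends only on the real data, and $\mu_1$ is $\zeta_1$ plus a function of the real data. Whenever we let $t\to\infty$, the features are fixed and constants may depend on them.

**(a)** By Theorem 1, $\rho(\mathbf Q)<1$ with probability tending to one. With the latest pool, iterating (2) and applying Parseval's identity gives
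$$\lim_t\mathrm{MSE}_{tk}=\mathbb E\big\|[L(1)^{-1}(J\zeta_*+Z^\top\varepsilon)]_k\big\|^2+\frac1{2\pi}\int_0^{2\pi}\mathbb E\big\|[L(e^{i\phi})^{-1}J\zeta_1]_k\big\|^2d\phi,\tag{10}$$
where the expectations are over the noise.

With the accumulated pool, choose a norm in which $\|T\|\le1-\delta$. The product of the transition matrices from time $i$ to time $t$ has norm at most $((i+1)/(t+1))^\delta$. The synthetic noise therefore contributes at most $C\sum_{i\le t}i^{-2}((i+1)/(t+1))^{2\delta}$, which tends to zero. So $e_t$ converges in mean square to $L(1)^{-1}(J\zeta_*+Z^\top\varepsilon)$, and only the first term of (10) remains.

Condition on the noise, and write $(e,r)=\mathcal M(1)^{-1}(J\zeta_*,\varepsilon)$. Apply (6) with $U$ the projection onto a single block, and use the law of large numbers for the noise. This gives
$$\|e_k\|^2=\sigma^2a_*^2V_k(1,S_*)+\sum_j\Gamma_{kj}\|r_j\|^2+o_P(1),\qquad\|r_j\|^2=D_{jj}\big(\sigma^2+\|e_j\|^2\big)+o_P(1).\tag{11}$$
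Solving this system gives the first term in the theorem. The same computation with input $(J\zeta_1,0)$ and $w=e^{i\phi}$ gives the integrand.

W.o.p. $\mathcal M(w)^{-1}$ is bounded on the closed unit disc. On that event, each squared norm in (10) is at most $C$ times the squared norm of the input, which has bounded second moment. So the convergence holds in $L^1$ on that event, and passes to the expectations and the integral.

**(b)** The vector $\zeta_1$ has nondegenerate covariance and is independent of all other noise. It contributes $H_k^{-1}T^{t-1}\zeta_1$ to $\hat\theta_{tk}$. Hence $\mathrm{MSE}_{tk}\ge c\rho(T)^{2t}$. The matching upper bound on the exponential rate is Gelfand's formula.

Let $Tu=zu$ with $u\ne0$ and $|z|=\rho(T)>1$. If the vectors $H_k^{-1}u$ were all equal, then $z$ would be an eigenvalue of $a\bar SH_1^{-1}$. This is impossible because $0\prec a\bar S\preceq H_1$. So for some pair $k,l$ we have $\|(H_k^{-1}-H_l^{-1})T^{t-1}\|\ge c\rho(T)^t$, which gives the claim about disagreement.

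**(c)** By Theorem 1, with probability tending to one $T$ has an eigenvalue $z$ with $\operatorname{Re}z>\max(1,1+\gamma/2)$. The matrix that carries $\zeta_1$ to $\mu_t$ has norm at least
$$\prod_{j=2}^t\Big|1+\frac{z-1}j\Big|\ge c\,t^{\operatorname{Re}z-1}.$$
The argument in (b) now applies. ∎

### B.4 Proof of Theorem 3

Since $\beta=1$, we have $\sum_kF_k=H$.

**(a)** Write $F_k=f_kH$, with $f_k>0$ and $\sum_kf_k=1$. Then $T$ is similar to $\sum_kf_kH^{1/2}H_k^{-1}H^{1/2}$, an average of positive definite contractions. It has eigenvalue $1$ only if the $\tilde X_k$ have a common null vector. Almost surely they have none when $\sum_kn_k\ge d$.

**(b)** We work with the $m\times m$ matrices of (A1), so that $\tau=\operatorname{tr}/m$. Suppose the claim fails. Then there is a sequence $\bar p\to1$ along which every $w\in[0,1)$ is regular. Along it, choose $w\to1$ with $0<w<1$.

On $[0,1)$ the solution $\xi$ is real by uniqueness. It is continuous, never zero, and positive at $0$, so it is positive. Put $\Xi=\operatorname{diag}(\xi_kI)$ and $M=R\Xi$. Then
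$$\tau(M_{kk})=p_k-\xi_k,\qquad\Lambda_{kj}=\tau(M_{kj}M_{kj}^\top)/p_j.\tag{12}$$
Since $\Lambda_{kk}<1$, the $M_{kk}$ are bounded, and so are the $\xi_k$.

Let $C_k=(H+\xi_k\Sigma_k)^{-1}$ and $Y=w(I-w\sum_iF_iC_i)^{-1}$. The Woodbury identity gives
$$M_{kj}=\xi_j\Sigma_k^{1/2}\big(\delta_{kj}C_k+C_kYF_jC_j\big)\Sigma_j^{1/2}.\tag{13}$$
The $C_k$ and $F_k$ are bounded and have bounded inverses. So $\xi_k\|Y\|$ is bounded for every $k$, and $M$ is bounded. Pass to a subsequence on which $\xi$ and $M$ converge.

If some $\xi_k\to0$, then $\tau(M_{kk})\to\pi_k>0$ forces $\xi_k\|Y\|$ to stay bounded away from zero. Then $\|Y\|\to\infty$, and the same two conclusions follow for every index. After passing to a further subsequence, two cases remain. From here on, $M$ and $\Lambda$ denote the limits.

*Case 1: all the limits $\xi_k$ are positive.* Then $M=(A-B+\Xi)^{-1}\Xi$ is invertible. The matrix $A-B$ annihilates every vector $(\Sigma_k^{1/2}y)_k$, so $M$ has eigenvalue $1$ with multiplicity at least $m$. Its other eigenvalues are nonzero and its size is $Km>m$. So the squared moduli of its eigenvalues sum to more than $m$. The limit of $Y$ is invertible, so the off-diagonal blocks of $M$ are nonzero.

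*Case 2: all $\xi_k\to0$.* Then $\xi_jY\to c_jY_\infty$, with $c_j>0$ and $Y_\infty\ne0$, and
$$M_{kj}=c_j\Sigma_k^{1/2}H^{-1}Y_\infty F_jH^{-1}\Sigma_j^{1/2}.$$
All blocks are nonzero, $\operatorname{rank}M\le m$, and $\operatorname{tr}M=m$ by (12).

In both cases $\Lambda$ is irreducible with $\rho(\Lambda)\le1$. So it has a positive Perron vector $u$, with $\Lambda u\le u$. Put $\omega_k=\sqrt{\pi_k/u_k}$ and $\tilde M_{kj}=\omega_kM_{kj}/\omega_j$. Then $\tilde M$ is similar to $M$, and
$$\|\tilde M\|_F^2=m\sum_k\frac{\pi_k}{u_k}(\Lambda u)_k\le m .$$
In Case 1 this contradicts Schur's inequality, which bounds the sum of the squared moduli of the eigenvalues by the squared Frobenius norm.

In Case 2, with $\|\cdot\|_*$ the nuclear norm,
$$m=\operatorname{tr}\tilde M\le\|\tilde M\|_*\le\sqrt m\,\|\tilde M\|_F\le m .$$
Equality throughout forces $\tilde M$ to be symmetric of rank $m$. In particular $Y_\infty$ is invertible. Write $\tilde M_{kj}=\omega_k\Sigma_k^{1/2}N_j\Sigma_j^{1/2}\omega_j$, where $N_j=c_j\omega_j^{-2}H^{-1}Y_\infty F_jH^{-1}$. Symmetry gives $N_j=N_k^\top$ for all $j$ and $k$, so all the $N_j$ are equal. Hence the $F_j$ are proportional, contrary to the hypothesis. ∎

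### B.5 Proof of Theorem 4

**Reduction to one equation.** Here $A=gI$ and $B=g\mathbf E$, where $\mathbf E_{kj}=E_j$ and $\mathbf E^2=\mathbf E$. We look for a solution with all $\xi_k=g\omega$. Put
$$b=\frac1{1+\omega},\qquad h=\frac b{1-wb},\qquad x=\frac{wb}{1-wb}.$$
Then $gR=b(I-\mathbf E)+h\mathbf E$. Equation (1) becomes
$$\frac p\omega=g+\Big(1-\frac1K\Big)b+\frac hK,\tag{14}$$
which says exactly that $x=x(b)$. Every row of $\Lambda$ has the same sum, so $\rho(\Lambda)$ equals that sum:
$$\lambda=\frac{|1-b|^2}p\Big(1+\frac{2\operatorname{Re}x}K+s|x|^2\Big)=\lambda_0+(K-1)\kappa|w|^2\frac{|\omega hb|^2}{Kp},$$
where $\lambda_0=\frac{|\omega|^2}p\big((1-\frac1K)|b|^2+\frac1K|h|^2\big)$.

Take imaginary parts in (14), using $1/b=1+\omega$ and $1/h=1+\omega-w$. This gives
$$(1-\lambda_0)\operatorname{Im}b=\frac{|\omega hb|^2}{Kp}\operatorname{Im}w.\tag{15}$$
For real solutions, differentiating (14) gives the same identity with $db$ and $dw$ in place of $\operatorname{Im}b$ and $\operatorname{Im}w$.

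**The positive real axis.** The function $x(b)$ is increasing, with a single zero $b_0\in(0,1)$. On $[b_0,1)$,
$$p\lambda(b)=\Big(p-\frac{g(1-b)}b\Big)^2+(K^2s-1)\Big(p-\frac{g(1-b)}b-(1-b)\Big)^2 .$$
Both brackets are nonnegative and increasing. At $b_0$ the first bracket equals $1-b_0$ and is less than $p$, so $\lambda(b_0)<1$. As $b\to1$, we have $\lambda\to pK^2s\ge pK>1$. So $b_*$ exists and is unique.

Put $w(b)=x(b)/\big(b(1+x(b))\big)$ and $r=w(b_*)$. On $[b_0,b_*)$ we have $\lambda_0\le\lambda<1$, so $w'(b)>0$ by the differential form of (15). Thus every $w\in[0,r)$ is regular, and the inverse function $b(w)$ is analytic along $[0,r)$. The point $r$ is irregular: otherwise Lemma 3 would give $\lambda(b_*)<1$ by continuity. Hence $r_+=r$.

**The Taylor coefficients of $b(w)$ are nonnegative.** Equation (14) does not involve the $E_k$, so for this step we may take $E_k=I/K$ and $\Sigma=I$. Then $T=\frac1K\sum_kg(gI+Z_k^\top Z_k)^{-1}$ is a positive definite contraction. For a unit vector $y$, a direct calculation gives
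$$\frac gK(\mathbf 1\otimes y)^\top L(w)^{-1}(\mathbf 1\otimes y)=y^\top T(I-wT)^{-1}y .$$
By (5), this tends to $h$ for small $w>0$. So $y^\top(I-wT)^{-1}y\to1/(1-wb(w))$ in probability.

Let $P=I-yy^\top$. The Schur complement formula gives $y^\top(I-wT)^{-1}y=1/(1-wb_d(w))$, where
$$b_d(w)=y^\top Ty+\sum_{j\ge0}w^{j+1}(PTy)^\top(PTP)^j(PTy).$$
All coefficients of $b_d$ lie in $[0,1]$. We can therefore choose realizations along a subsequence for which $b_d(w)\to b(w)$ at every small positive rational $w$, and for which every coefficient converges. The claim follows.

**The whole disc.** By Pringsheim's theorem, a power series with nonnegative coefficients is singular at the positive point of its circle of convergence. So $b(w)$ is analytic on $|w|<r$. There $|b(w)|\le b(|w|)<1$ and $|wb(w)|<1$.

With denominators cleared, (14) reads
$$K(1-wb)\big(pb-g(1-b)-b(1-b)\big)=wb^2(1-b).$$
This identity extends to the disc, and it excludes $b=0$. So we have a solution of (1) on the whole disc.

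Let $\chi(w)=\operatorname{Im}b(w)/\operatorname{Im}w$, extended continuously by $b'(w)$ on the real axis. By (15), $(1-\lambda_0)\chi>0$ throughout the disc. Both factors are positive at $0$, so both stay positive. Moreover,
$$1-\lambda=(1-\lambda_0)\big(1-(K-1)\kappa|w|^2\chi(w)\big).$$
The last factor is positive at the regular point $|w|$. Nonnegativity of the coefficients gives $\chi(w)\le b'(|w|)$, so it is positive at $w$ as well. Every point of the disc is therefore regular, and $r_*=r$.

**The point $w=1$.** The equation $w(b)=1$ means $x(b)=b/(1-b)$. This rearranges to the equation for $b$ in the theorem. Its right side decreases strictly from $\infty$ to $0$, so it has a unique root $b$, and $b>b_0$.

Since $w(\cdot)$ increases from $0$ to $r$ on $[b_0,b_*]$, the root is below, equal to, or above $b_*$ according as $r>1$, $r=1$ or $r<1$. Substituting $x=b/(1-b)$ gives $\lambda(b)=1/(pK_{\rm eff})$. The stability criterion follows because $\lambda$ is increasing.

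By Theorem 2(a), the error with the accumulated pool tends to $\mathcal R=\sigma^2\lambda/(1-\lambda)$, which is the stated value. Since $V_k(w,\bar S)=N|h|^2/g^2$, the latest pool adds $\sigma^2\mathcal I/(KN)$, where $\mathcal I$ is the average of $|h|^2/(1-\lambda)$ over the unit circle.

Finally, $R_{kj}-R_{lj}=(b/g)(\delta_{kj}-\delta_{lj})I$. Apply (6) to the quadratic form $\|e_k-e_l\|^2$ with $k\neq l$, use (11), and pass to expectations as in B.3. This gives
$$\mathbb E\|e_k-e_l\|^2\to\frac{2(1-b)^2}{p}(\sigma^2+\mathcal R)=2K_{\rm eff}(1-b)^2\,\mathcal R,$$
which is the formula for the correlation. ∎

### B.6 Proof of Corollary 1

Put $q=(Kp-1)/(K-1)$ and $\psi(b)=(1-b)^2+\kappa b^2$. The equation for $b$ reads
$$g=\Big(1-\frac1K\Big)\,b\,\Big(\frac q{1-b}-1\Big).$$
As $\alpha$ runs over $(0,1)$, the root $b$ therefore increases over the interval $(\max(0,1-q),1)$. The condition $pK_{\rm eff}>1$ is equivalent to $\psi(b)<q$. The values $p_-$ and $p_+$ correspond to $q=\kappa/(1+\kappa)$ and $q=\kappa$.

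The function $\psi$ is strictly convex, with minimum $\kappa/(1+\kappa)$ at $b=1/(1+\kappa)$. Also
$$\psi(0)=1,\qquad\psi(1)=\kappa,\qquad\psi(1-q)-q=(1-q)\big(\kappa-(1+\kappa)q\big).$$

- If $q\le\kappa/(1+\kappa)$, the interval lies strictly to the right of the minimizer, so $\psi>q$ on it.
- If $q\ge\kappa$, then $\psi\le q$ at both endpoints, so $\psi<q$ inside.
- Otherwise $\psi<q$ at the left endpoint and $\psi>q$ at the right. There is exactly one crossing, at $b=\big(1+\sqrt{(1+\kappa)q-\kappa}\big)/(1+\kappa)$, and it defines $\alpha_c$.

This proves (a). Part (b) follows from the minimum of $\psi$, since the minimizer lies in the interval when $\kappa>0$ and $p>p_-$. For (c), multiply the definition of $1/K_{\rm eff}$ by $KK_{\rm eff}$ and substitute $K_{\rm eff}(1-b)^2=1-\mathrm{corr}$. ∎
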